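# When Can We Ignore Dirty Data in Model Training? Dichotomies for Functional Dependencies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A model is *certain* if it minimizes the training loss on every repair of a dirty dataset. We study when such models can be found in databases, over a fixed schema, that violate functional dependencies (FDs). A repair keeps a maximal consistent set of tuples and fills each missing value from a finite list. Missing values lie outside the left sides of the FDs.

If the FDs pass the simplification test of Livshits, Kimelfeld and Roy, we construct in randomized polynomial time a small set of repairs that stands in for all of them. One exact training run on this set, followed by gradient checks, finds a certain model or shows that none exists. This holds for every differentiable convex loss over every fixed join query. For every other FD set, the problem is coNP-complete for one-feature linear regression, either with one self-join or with centered data on one table.

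SVM has a different boundary. On one table, with a fixed number of features and no missing value shared between tuples, the problem is in P if the FDs form a chain and coNP-complete otherwise. Our lower bounds keep features and labels in attributes that the FDs do not mention.

**CCS CONCEPTS:** • Information systems → Data cleaning; • Theory of computation → Incomplete, inconsistent, and uncertain databases.

**KEYWORDS:** certain models, functional dependencies, repairs, dichotomy

## 1 INTRODUCTION

Training sets are often extracted from databases in which some cells are empty and some records contradict each other. Resolving these defects takes expert time, and that time is wasted if every resolution leads to the same model.

Zhen, Chabada and Termehchy [17] called such a model *certain*. They asked for a general and efficient way to tell whether dirty data can be used without cleaning. Their algorithms and later extensions [15, 16] handle independent missing cells in a single table.

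Conflicts and joins make cleaning decisions depend on each other, and neighboring problems quickly become intractable. Certain answers to a join query can be coNP-hard with one key per table [3]. With two keys on one table, counting repairs is #P-hard [10] and certifying a nearest neighbor prediction is coNP-hard [5]. We show that certain models for differentiable convex losses remain tractable in both situations, and we determine which FD sets allow this.

**Example 1.1.** *In Table 1, each meter should serve one home and each home should have one meter. The repairs are $\{t_1,t_2\}$ and $\{t_3,t_4\}$. Fitting $y\approx wx$ by least squares gives $w=2$ on both, although no tuple lies on that line. So cleaning is unnecessary. If the label of $t_4$ were 4, the second repair would give $w=2.4$ and cleaning would matter. In general, the repairs of such a table are the maximal matchings of a bipartite graph.*

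**Table 1: A training table with conflicts**

| | Meter | Home | $x$ | $y$ |
|---|---|---|---|---|
| $t_1$ | m1 | h1 | 1 | 3 |
| $t_2$ | m2 | h2 | 1 | 1 |
| $t_3$ | m1 | h2 | 1 | 4 |
| $t_4$ | m2 | h1 | 2 | 3 |

In the fixed-schema setting of Section 2, we prove the following.

- For differentiable convex losses, a *test set* of repairs reduces checking and learning a certain model to one training run (Section 3).
- For *simplifiable* FDs, test sets for all fixed join queries can be built in randomized polynomial time. For all other FDs, linear regression with one self-join, or with centered data, is coNP-complete (Section 4).
- For SVM on one table, with a fixed number of features and unshared missing values, the problem is in P for *chain* FDs and coNP-complete otherwise (Section 5).

All proofs are in the appendix.

## 2 BACKGROUND

The schema, the FDs and the query are fixed. The input is the database, of size $N$, and its numbers are rational.

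### 2.1 Supervised Learning

**Training set.** A select-project-join query is evaluated under bag semantics, as in SQL. Self-joins are allowed. Each answer is encoded in polynomial time as an example $(\mathbf x_i,y_i)$ with $\mathbf x_i\in\mathbb Q^d$. Unless stated otherwise, $d$ may grow with $N$, as it does under one-hot encoding. Training *on one table* means that each tuple gives one example.

**Model training.** A model $\mathbf w\in\mathbb R^d$ is chosen to minimize a sum of per-example losses plus an optional regularizer. *Plain* linear regression minimizes $\|\mathbf{Xw}-\mathbf y\|^2$, and *ridge* regression adds $\lambda\|\mathbf w\|^2$ with $\lambda>0$. *Centered* regression first subtracts the column means. Equivalently, it fits an intercept and reports the other coefficients. Its optimal models are the minimizers of

$$\sum_{i,j}\big(\mathbf w^T(\mathbf x_i-\mathbf x_j)-(y_i-y_j)\big)^2. \tag{1}$$

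### 2.2 Dirty Data and Repairs

**Missing values.** A cell holds a constant or a named null. Each null comes with a finite nonempty list of candidate values and may occur in several cells. Nulls may occur in join attributes, but not in attributes on the left side of an FD.

**Conflicts.** Each table has a set $\Delta$ of FDs. Two of its tuples *conflict* if, for some $X\to Y$ in $\Delta$, they agree on $X$ but not on $Y$. A null agrees only with itself.

**Definition 1.** *A repair $\rho$ consists of an inclusion-maximal conflict-free subset of each table and a candidate value for each null.*

Filling the nulls creates no new conflict. Without nulls, these are the standard subset repairs [1, 3]. We write $L(\mathbf w;\rho)$ for the training loss on repair $\rho$.

### 2.3 Two Classes of FDs

An attribute set is *closed* if it contains $Y$ whenever it contains $X$, for each $X\to Y$ in $\Delta$. Its *closure* is its smallest closed superset. Two tuples conflict exactly when the set of attributes on which they agree is not closed.

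A *trigger over* an attribute set $B$ is a minimal non-closed superset of $B$. Start with $B=\emptyset$ and repeat the following step.

- If there is no trigger over $B$, succeed.
- If there is one trigger, or exactly two with the same closure, replace $B$ by that closure.
- Otherwise, fail.

The set $B$ grows at each replacement, so the procedure ends.

**Definition 2.** *$\Delta$ is simplifiable if the procedure succeeds. It is a chain if the procedure succeeds without ever meeting two triggers.*

The first notion restates the test of Livshits, Kimelfeld and Roy [9]. The second says that $\Delta$ is equivalent to a set of FDs with nested left sides.

**Example 2.1.** *A single key is a chain, and so is $\{A\to B,\ AC\to D\}$. The FDs of Table 1 are simplifiable but not a chain. The sets $\{A\to B,\ B\to C\}$ and $\{AB\to C,\ C\to B\}$ are not simplifiable.*

## 3 CERTAIN MODELS

We apply the definition of [17] to these repairs.

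**Definition 3.** *A model is certain if it minimizes $L(\cdot\,;\rho)$ for every repair $\rho$.*

The baseline in [17] trains on every repair, and there can be exponentially many. However, each example depends on few cleaning decisions. Call a function of the repair *$r$-local* if it is a sum of terms, each determined by the presence of at most $r$ tuples and the values of at most $r$ nulls. These functions form a vector space $\mathcal F_r$. Let $\mathcal F_r^1$ be the subspace in which each term involves at most one tuple of each table whose FDs are not a chain.

For every fixed query there is a constant $r$ such that $L(\mathbf w;\cdot)\in\mathcal F_r$ for all $\mathbf w$. If the query mentions each non-chain table at most once, the loss lies in $\mathcal F_r^1$. The centered loss (1) lies in $\mathcal F_{2r}$.

**Definition 4.** *A nonempty set $S$ of repairs is a test set for a vector space $\mathcal F$ of functions if every member of $\mathcal F$ that vanishes on $S$ vanishes on all repairs.*

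**Theorem 3.1.** *Let $S$ be a test set for $\mathcal F$. Suppose that $L$ is differentiable in $\mathbf w$ and that $L(\mathbf w;\cdot)\in\mathcal F$ for all $\mathbf w$.*

1. *A model whose gradient is zero on every repair in $S$ has zero gradient on every repair.*
2. *If $L$ is also convex in $\mathbf w$ and a certain model exists, then the certain models are exactly the minimizers of $\sum_{\rho\in S}L(\cdot\,;\rho)$.*

For convex losses, this gives an algorithm: 1) train once on the pooled loss, and 2) check that the gradient at the result is zero for each $\rho\in S$. If the check passes, the model is certain. If it fails, or the pooled loss has no minimizer, no certain model exists.

The algorithm covers logistic regression and the squared hinge loss, given exact training and gradient evaluation. For linear regression, both steps are rational linear algebra.

## 4 CERTAIN MODELS FOR LINEAR REGRESSION AND OTHER SMOOTH LOSSES

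It remains to construct a test set. Under simplifiable FDs, a repair is built from nested maximal matchings. Optimizing even a linear function over maximal matchings is NP-hard [14], but a test set only has to detect whether a function is identically zero.

Two facts make this possible. First, a low-degree polynomial on maximal matchings is determined by its values on those of nearly maximum size. Second, these are covered by polynomially many families, each described by one determinant.

**Theorem 4.1.** *Fix $r$, and suppose that the FDs of every table are simplifiable. A randomized polynomial-time algorithm outputs a nonempty set of repairs that is a test set for $\mathcal F_r$ with probability at least $1-2^{-N}$. A test set for $\mathcal F_r^1$ can be computed in deterministic polynomial time.*

The test set depends on the query and the loss only through $r$. It can therefore be reused across features and models.

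**Corollary 4.2.** *Suppose that the FDs of every table are simplifiable, and fix a query. The following tasks take randomized polynomial time, and a negative answer is always correct.*

1. *Check for and learn a certain model for plain, ridge or centered regression. Here a null that is only copied into features or labels may also range over an interval or all of $\mathbb R$.*
2. *For fixed $d$, decide whether ridge regression makes the same prediction at a given point on all repairs.*

*Both tasks are deterministic if all FD sets are chains. For plain and ridge regression, the first is deterministic whenever the query mentions each non-chain table at most once.*

No other FD set admits such results, unless NP = RP. In all our lower bounds, features and labels are stored in two extra attributes $P,Q$ that $\Delta$ does not mention.

**Theorem 4.3.** *If $\Delta$ is not simplifiable, the following problems are coNP-complete, even without nulls.*

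1. *Does plain regression have a certain model on the self-join that produces the example $(s.P,\ t.Q)$ for every ordered pair of tuples $s,t$?*
2. *Does centered regression on one table, with one feature, have a certain model?*
3. *Does ridge regression on one table, with two features, make the same prediction at a given point on all repairs?*

*If, in addition, every FD has a single attribute on its left side, then existence of a certain model is coNP-complete for plain regression on one table with one feature.*

Thus each of the three numbered problems is in coRP when $\Delta$ is simplifiable and is coNP-complete otherwise.

## 5 CERTAIN MODELS FOR SVM

The SVM loss is $\frac12\|\mathbf w\|^2+c\sum_i\max\{0,\,1-y_i\mathbf w^T\mathbf x_i\}$, with $y_i\in\{-1,1\}$ and a given rational $c>0$. The hinge is not differentiable, so optimality is a system of inequalities. Checking an inequality on all repairs means finding the worst repair, and this moves the boundary.

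**Theorem 5.1.** *Consider SVM on one table, with $d$ fixed and no null shared between tuples. If $\Delta$ is a chain, a certain model can be checked for and learned in deterministic polynomial time. Otherwise, its existence is coNP-complete, even with $d=1$, $c=1$ and no nulls.*

The algorithm for chains is: 1) train on any repair, and 2) for polynomially many directions, check that no repair lets the loss decrease in that direction. Under the FDs of Table 1, certain models are therefore easy for linear regression and hard for SVM.

## 6 LESSONS LEARNED

With conflicts, a certain model can exist because the effects of different tuples cancel, as in Example 1.1. Inspecting dirty tuples one at a time misses these cases, whereas a test set finds all of them.

Zhen et al. [17] suggest relaxing exact optimality. Following [15], call a model *$\varepsilon$-certain* if its loss is within $\varepsilon$ of the minimum on every repair. Such models exist more often, but they can be harder to detect.

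**Theorem 6.1.** *If $\Delta$ is not a chain, then deciding whether an $\varepsilon$-certain model exists, for a given $\varepsilon$, is coNP-hard. This holds for plain regression on one table with one feature and no nulls.*

Test sets also apply to neural networks with differentiable activations and losses. By Theorem 3.1, they certify that a given network is stationary on every repair. They do not certify global optimality.

Our results have limits. The exponent of the running time grows with $r$, and we report no experiments. We do not know whether the randomness in Theorem 4.1 can be removed. For plain regression on one table, the lower bound is proved only for single-attribute left sides, so a case such as $\{AB\to C,\ C\to B\}$ remains open. Nulls on left sides are not covered.

## 7 RELATED WORK

**Learning without cleaning.** DLearn learns relational definitions directly from dirty databases [12]. Certain models were introduced in [17], extended to kernels and approximate optimality in [15], and used to select data for imputation in [16]. These three papers do not treat FD violations or joins.

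**Certain predictions.** CPClean certifies nearest neighbor predictions over missing values [6]. Fan and Koutris [5] proved that, under FDs, this problem is tractable for chains and coNP-hard otherwise. Theirs is the closest earlier dichotomy. Regression turns out to be tractable on a strictly larger class.

**Optimal repairs.** Livshits, Kimelfeld and Roy [9] introduced the simplification test to classify the problem of finding one largest repair. We use their decomposition into matchings and adapt their tuple-by-tuple encodings. Our problem concerns all maximal repairs, so the algorithm and the hard instances are different.

**Well-covered graphs.** Deciding whether a *linear* function is constant on all maximal independent sets is the weighted well-covered graph problem. It is coNP-complete in general [4], and our use of a clique of clauses comes from that reduction. It is polynomial for claw-free graphs [8] and for graphs built from them by substitution [11]. Those results essentially contain the degree-one case of our construction. Self-joins, centering and predictions need higher degrees.

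**Polynomial identities.** Bulatov and Rafiey [2] studied whether a low-degree polynomial vanishes on all solutions of a constraint satisfaction instance, and a dichotomy for fixed finite languages was recently proved [18]. Maximality of a repair is a constraint of unbounded arity, so that theorem does not apply directly. Detecting matchings by evaluating a determinant at random is a classical idea of Edmonds and Lovász.

## 8 CONCLUSION

For simplifiable FDs, polynomially many efficiently constructed repairs decide whether cleaning can be skipped, for every differentiable convex loss over every fixed join query. For all other FDs this is impossible unless NP = RP, already for linear regression. For SVM on one table in fixed dimension, the corresponding boundary is the smaller class of chains.

## A PROOFS OF THE UPPER BOUNDS

### A.1 Proof of Theorem 3.1

There are finitely many repairs, so $\mathcal F$ is finite-dimensional and closed under pointwise limits. For fixed $\mathbf w$, each partial derivative of $L$ is a limit of difference quotients in $\mathcal F$. It therefore lies in $\mathcal F$, which proves part 1.

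A certain model minimizes every summand of the pooled loss, so it minimizes the sum. If one exists, every minimizer of the sum must also minimize every summand, and so has zero gradient on $S$. By part 1 and convexity, that minimizer is certain. ∎

### A.2 Test Sets for Maximal Matchings

**Lemma A.1.** *Let $f$ be a function on a product of finitely many sets, and let $o$ be a point of the product. Suppose that $f$ is a sum of terms that each depend on at most $k$ coordinates. If $f$ vanishes at all points that differ from $o$ in at most $k$ coordinates, then $f=0$.*

*Proof.* Otherwise, choose $z$ with $f(z)\ne0$ that differs from $o$ on a smallest set $J$ of coordinates. Then $|J|>k$. For $I\subseteq J$, let $z_I$ agree with $z$ on $I$ and with $o$ elsewhere. Each term of $f$ ignores some coordinate in $J$, so $\sum_{I\subseteq J}(-1)^{|I|}f(z_I)=0$. By minimality, only the summand with $I=J$ is nonzero, a contradiction. ∎

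Identify sets with their indicator vectors. A *degree-$k$ test set* for a family of sets is a subfamily such that every polynomial of degree at most $k$ vanishing on the subfamily vanishes on the family. We may take all polynomials to be multilinear.

**Lemma A.2.** *For fixed $k$, a degree-$k$ test set for the maximal matchings of a bipartite multigraph $G$ can be computed in randomized polynomial time with exponentially small error. The computation is deterministic if $k=1$, or if $G$ is a disjoint union of bundles of parallel edges.*

*Proof.* In the last case, a maximal matching picks one edge from each bundle, and Lemma A.1 gives the test set. The other cases take four steps.

*Step 1: Reduce to polynomially many families.* A matching is maximal exactly when its unmatched vertices form an independent set. Fix a minimum vertex cover of $G$, and let $I$ be its complement, which is independent. By König's theorem, every maximum matching matches the whole cover. Its unmatched vertices therefore lie in $I$.

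For each independent set $Z$ of at most $2k$ vertices, put

$$U_Z=Z\cup\{v\in I: v\text{ has no neighbor in }Z\}.$$

Let $\mathcal M_Z$ be the family of matchings whose unmatched vertices all lie in $U_Z$. Since $U_Z$ is independent, these matchings are maximal.

We claim that a polynomial $f$ of degree at most $k$ that vanishes on every $\mathcal M_Z$ vanishes on every maximal matching $M$. Let $\nu$ be the maximum matching size, and put $q=\nu-|M|$. The symmetric difference of $M$ and a maximum matching contains vertex-disjoint $M$-augmenting paths $\pi_1,\dots,\pi_q$. For $J\subseteq[q]$, let $M_J$ be the result of augmenting along the paths indexed by $J$.

Suppose that $|[q]\setminus J|\le k$, and let $Z$ consist of the endpoints of the unused paths. The unmatched vertices of $M_J$ are those of the maximum matching $M_{[q]}$, which lie in $I$, together with $Z$. All of them are unmatched in $M$, so no two are adjacent. Hence $M_J\in\mathcal M_Z$ and $f(M_J)=0$.

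The indicator vector of $M_J$ is an affine function of that of $J$. So $J\mapsto f(M_J)$ has degree at most $k$. Lemma A.1, with base point $[q]$, gives $f(M)=f(M_\emptyset)=0$.

*Step 2: Pass to perfect matchings.* Form $H_Z$ from $G$ and a copy of $G$ with its sides exchanged, by joining each vertex of $U_Z$ to its copy. This graph is bipartite, with sides of equal size. Each of its perfect matchings restricts on $G$ to a member of $\mathcal M_Z$. Conversely, each member extends to a perfect matching: mirror it, and join each unmatched vertex to its copy.

*Step 3: Find a perfect matching of $H_Z$ on which a given $f$ is nonzero.* If $k=1$, it suffices to compute perfect matchings that minimize and maximize $f$.

For general $k$, give each edge $e$ a variable $z_e$. Form the matrix whose $(u,v)$ entry is the sum of the variables on the edges from left vertex $u$ to right vertex $v$. Its determinant is

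$$D(z)=\sum_{M\text{ perfect}}\operatorname{sgn}(M)\,z^M,\qquad z^M=\prod_{e\in M}z_e.$$

Write $f(M)=\sum_{F\subseteq M}f_F$, where $f_F=0$ for $|F|>k$. Let $D_E$ be $D$ with the variables of the edge set $E$ set to zero. By inclusion-exclusion,

$$\Phi(z):=\sum_{|F|\le k}f_F\sum_{E\subseteq F}(-1)^{|E|}D_E(z)=\sum_{M\text{ perfect}}\operatorname{sgn}(M)\,f(M)\,z^M.$$

The first expression can be evaluated with polynomially many determinants. The monomials in the second are distinct, so $\Phi\ne0$ exactly when the required matching exists. A nonzero polynomial of degree $m$ vanishes at a uniformly random point with coordinates in $\{1,\dots,R\}$ with probability at most $m/R$ [13]. We can therefore test whether $\Phi\neq0$ with exponentially small error.

If $\Phi\ne0$, go through the edges, and permanently set $z_e=0$ whenever the polynomial stays nonzero. At the end, every surviving monomial contains every remaining edge. The remaining edges thus form the required matching. We verify it before using it.

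*Step 4: Build the test set.* Start with $S$ containing any one maximal matching. Compute a rational basis of the multilinear polynomials of degree at most $k$ that vanish on $S$. Apply Steps 2 and 3 to each basis element and each $Z$. If a matching is found, add its restriction to $G$ to $S$ and repeat.

Each addition lowers the dimension of the vanishing space, so there are at most $(|E(G)|+1)^k$ rounds. Each basis is computed from a 0/1 matrix and has polynomial bit length. When no matching is found, Step 1 shows that $S$ is a test set, unless a random test erred. A union bound over the polynomially many tests completes the proof. ∎

### A.3 Proof of Theorem 4.1

**One table.** We compute a degree-$k$ test set for the maximal conflict-free subsets of a table. We recurse along the procedure of Section 2.3, keeping the invariant that the current tuples agree on $B$. If there is no trigger over $B$, they have no conflicts, and the only maximal subset contains them all.

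Otherwise, let $X_1,X_2$ be the triggers, possibly equal, and let $C$ be their closure. Partition the tuples into *blocks* by their values on $C$. Form a bipartite multigraph $G$ with the $X_1$-values on the left, the $X_2$-values on the right, and one edge for each block.

Two tuples in different blocks agree on a set that contains $B$ but does not contain $C$. If this set contains a trigger, it is not closed. If it contains no trigger, it is closed. So the tuples conflict exactly when their edges share an endpoint. This gives the following description.

> (∗) A maximal conflict-free subset consists of a maximal matching of $G$ and a maximal conflict-free subset of each block in that matching. Every such choice is allowed.

Recursively compute a degree-$k$ test set $S_e$ for each block $e$. Replace $e$ by parallel edges $(e,\sigma)$, one for each $\sigma\in S_e$, and call the result $G'$. Apply Lemma A.2 to $G'$. Turn each test matching into the union of its sets $\sigma$, and let $S$ be the family of these unions.

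Suppose that $f$ has degree at most $k$ and vanishes on $S$. Substitute for the indicator of each tuple $t$ the sum of the indicators of the edges $(e,\sigma)$ with $t\in\sigma$. The resulting polynomial has degree at most $k$ and vanishes on the test matchings. It therefore vanishes on all maximal matchings of $G'$.

Thus, for each maximal matching $M$ of $G$, the polynomial $f$ vanishes on $\prod_{e\in M}S_e$. When the choices in all blocks but one are fixed, $f$ has degree at most $k$ in the remaining block. We can therefore enlarge the factors $S_e$, one at a time, to all maximal conflict-free subsets of their blocks. By (∗), $S$ is a test set.

The recursion has constant depth, and the blocks at each depth partition the table. The total time is polynomial. For a chain, $X_1=X_2$ at every step, so $G'$ is a disjoint union of bundles. Hence the computation is deterministic for chains, and also for $k=1$.

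**The database.** The set of repairs is a product, with one factor for each table and one for the valuations of the nulls. For each table, take a degree-$r$ test set. For the nulls, take all valuations that differ from a fixed one on at most $r$ nulls.

The product of these sets has polynomial size, because the number of tables is fixed. If an $r$-local function vanishes on it, we again enlarge one factor at a time, using Lemma A.1 for the nulls. So the product is a test set for $\mathcal F_r$. For $\mathcal F_r^1$, degree one suffices for the non-chain tables, and no randomness is used. ∎

### A.4 Proof of Corollary 4.2

For the first task, combine Theorems 3.1 and 4.1 and solve the pooled normal equations exactly. If a certain model exists, the gradient check passes for every nonempty $S$. A negative answer is therefore always correct.

If a null is only copied into features or labels, the gradient has degree at most two in its value. Replacing its interval by three distinct points thus leaves the certain models unchanged. We do this for each such null in turn.

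For the second task, let $\mathbf A=\mathbf X^T\mathbf X+\lambda\mathbf I$ and $\mathbf b=\mathbf X^T\mathbf y$. Their entries are $r$-local, and $\det\mathbf A>0$. The prediction at $\mathbf a$ equals $p$ exactly when

$$\mathbf a^T\operatorname{adj}(\mathbf A)\,\mathbf b-p\det\mathbf A=0.$$

The left side is $dr$-local. So the prediction is constant on all repairs exactly when it is constant on a test set for $\mathcal F_{dr}$. The deterministic cases follow from the second statement of Theorem 4.1. ∎

### A.5 The Algorithm of Theorem 5.1

The SVM loss has a unique minimizer, which can be computed exactly in polynomial time by convex quadratic programming [7]. Let $\mathbf w$ be the minimizer for any one repair. It is the only candidate for a certain model. It is certain exactly when, for every repair $\rho$ and direction $\mathbf u$, the directional derivative

$$g_\rho(\mathbf u)=\mathbf w^T\mathbf u+c\sum_i\delta_i(\mathbf u)$$

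is nonnegative. Here $\delta_i(\mathbf u)$ is $-y_i\mathbf x_i^T\mathbf u$, $\max\{0,-y_i\mathbf x_i^T\mathbf u\}$ or $0$, according to whether $y_i\mathbf w^T\mathbf x_i$ is below, equal to or above 1.

Each tuple has polynomially many completions. Consider the hyperplanes $\mathbf x^T\mathbf u=0$ for all their nonzero feature vectors, together with the coordinate hyperplanes. They divide $\mathbb R^d$ into pointed cones, and every $g_\rho$ is linear on each cone. It therefore suffices to check the extreme rays. Each ray lies on $d-1$ independent hyperplanes, so for fixed $d$ the rays can be listed in polynomial time.

Fix a ray $\mathbf u$. Since nulls are not shared, we may give each tuple the least value of $\delta(\mathbf u)$ over its completions. It remains to find a maximal conflict-free subset of least total weight. For a chain, (∗) shows that we can solve each block recursively, take the best block in each bundle, and add the results. ∎

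## B PROOFS OF THE LOWER BOUNDS

### B.1 Preliminaries

**Membership in coNP.** If regression has no certain model, the normal equations of all repairs are jointly inconsistent. Then so are those of some $d+1$ or fewer repairs, which form a certificate. For SVM and for ridge predictions, two repairs with different results form a certificate.

**Avoiding a set.** Say that a set $W$ of tuples *blocks* a set $K$ if $W$ is conflict-free, is disjoint from $K$, and contains a conflicting tuple for each member of $K$. Some repair avoids $K$ exactly when some set blocks $K$. Indeed, a repair that avoids $K$ blocks it by maximality, and any repair extending a blocking set avoids $K$.

**A normal form for SAT.** Take a 3-CNF formula and duplicate its clauses, so that each variable occurs at least twice. Replace the occurrences of each variable $v$ by new variables $v_1,\dots,v_m$, and add the clauses $\neg v_i\vee v_{i+1}$ cyclically. The original clauses have *type 1*, and the added clauses have *type 2*. Negate throughout each new variable whose occurrence in a type 1 clause is negative.

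This preserves satisfiability. Each variable $x$ now has three occurrences, in three distinct clauses:

- a positive occurrence $x^1$ in a clause of type 1;
- a positive occurrence $x^2$ in a clause of type 2;
- a negative occurrence $x^0$ in a clause of type 2.

The next two encodings use the following fact: a set that contains $B$ and is strictly contained in a trigger over $B$ is closed.

**Encoding I.** Let $X_1,\dots,X_m$ be distinct triggers over $B$. Encode $(p_1,\dots,p_m)$ as the tuple whose value on attribute $A$ is the list $(p_i: A\notin X_i)$. If two sequences differ on the nonempty coordinate set $J$, their tuples agree exactly on $\bigcap_{i\in J}X_i$. Distinct triggers are incomparable, so the tuples conflict exactly when $|J|=1$.

**Encoding II.** Let $X_1,X_2$ be triggers over $B$ with different closures. Name them so that $X_2$ is not contained in the closure $C$ of $X_1$. Encode $(a,b,c)$ as follows.

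| Attributes | Value |
|---|---|
| $X_1\cap X_2$ | $0$ |
| $X_1\setminus X_2$ | $c$ |
| $(C\cap X_2)\setminus X_1$ | $b$ |
| $C\setminus(X_1\cup X_2)$ | $(b,c)$ |
| $X_2\setminus C$ | $(a,b)$ |
| all others | $(a,b,c)$ |

Two distinct triples then behave as follows.

| Comparison | Agreement set | Conflict |
|---|---|---|
| $b$ differs, $c$ equal | $X_1$ | yes |
| $b$ and $c$ differ | $X_1\cap X_2$ | no |
| only $c$ differs | $X_2$ | yes |
| only $a$ differs | $C$ | no |
| exactly $a$ and $c$ differ | $C\cap X_2$ | no |

### B.2 Proof of Theorem 4.3

When the procedure fails, there are at least three triggers, or two with different closures. So Encoding I with $m=3$, or Encoding II, is available.

**The table.** Take a formula in normal form. Create *requests* $(x,1)$ and $(x,2)$ for each variable $x$, and a request $(\gamma,i)$ for each clause $\gamma$ of type $i$. An occurrence $o=x^h$ *serves* the request $(j,i)$ if $h\in\{0,i\}$ and $j$ is either $x$ or the clause containing $o$. In particular, every occurrence serves the request of its clause.

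Use the following triples, identifying equal ones. The names of variables, clauses and occurrences are distinct from each other and from $0,1,2$.

| | Encoding I | Encoding II |
|---|---|---|
| request $(j,i)$ | $(j,i,0)$ | $(i,j,i)$ |
| positive $o$ serving $(j,i)$ | $(j,i,o)$ | $(i,j,o)$ |
| negative $o$ serving $(j,i)$ | $(j,o,0)$ | $(i,j,o)$ |

Call $j$ the *owner* of these tuples, and let $K_i$ be the set of request tuples with index $i$. In both encodings, the conflict rules give four properties.

- (a) The tuples of $K_i$ conflict pairwise.
- (b) A request conflicts with a service tuple exactly when that tuple serves it.
- (c) Service tuples with different owners conflict exactly when they carry the same occurrence.
- (d) Among the tuples owned by a variable $x$, those carrying $x^1$ and $x^2$ do not conflict. Nor do those carrying $x^0$ conflict with each other.

We claim that some repair avoids $K_1\cup K_2$ exactly when the formula is satisfiable.

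Given a satisfying assignment, serve each clause by one true occurrence. Serve the two requests of each variable by its false occurrences. By (b)–(d), the chosen tuples block $K_1\cup K_2$.

Conversely, by (b), a blocking set selects an occurrence for every request. If a clause selects $x^0$, then by (c) the requests of $x$ must select $x^1$ and $x^2$. By (c) again, no clause selects either of these. Set $x$ to false exactly when a clause selects $x^0$. Every occurrence selected by a clause is then true, which proves the claim.

**The examples.** Add two triples $e_1,e_2$ made of fresh symbols. They conflict with nothing, so they belong to every repair. Let $P$ be $1$ on $e_1$, $-1$ on $K_1$ and $0$ elsewhere. Let $Q$ be $1$ on $e_2$, $-1$ on $K_2$ and $0$ elsewhere.

On a repair with $n$ tuples, $\sum PQ=0$. By (a),

$$\theta:=\Big(\sum P\Big)\Big(\sum Q\Big)$$

equals 1 if the repair avoids $K_1\cup K_2$, and equals 0 otherwise. Some repair meets $K_1$, so the value 0 always occurs. The three problems have the following unique solutions.

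1. Plain regression on the self-join gives $w=\theta/(n\sum P^2)$.
2. Centered regression of $Q$ on $P$ gives $w=-\theta/\big(n\sum P^2-(\sum P)^2\big)$. The denominator is positive because $P$ differs on $e_1$ and $e_2$.
3. Ridge regression of $Q$ on $(P,1)$ predicts $-\theta/\det(\mathbf X^T\mathbf X+\lambda\mathbf I)$ at the point $(1,0)$.

Each quantity is the same on all repairs exactly when the formula is unsatisfiable.

**Single-attribute left sides.** At the failing stage there are at least two triggers, so $B$ is closed. Every trigger then has the form $B\cup\{A\}$. Create one tuple for each clause, one for each occurrence, and an extra tuple $e$. All tuples agree on $B$. Every cell not specified below gets a fresh value.

- Suppose that there are three triggers, with attributes $A_1,A_2,A_3$. On $A_1$, clause and occurrence tuples hold the name of their clause. On $A_2$, all clause tuples hold one common symbol, and $x^0,x^1$ hold $x$. On $A_3$, the tuples $x^0,x^2$ hold $x$.
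- Otherwise, there are two triggers, with $A_2$ outside the closure $C$ of $B\cup\{A_1\}$. On $A_2$, clause and occurrence tuples hold the name of their clause. On $A_1$, all clause tuples hold one common symbol, and the occurrences of $x$ hold $x$. The tuples $x^1,x^2$ also agree on the rest of $C$.

In both cases, the set $K$ of clause tuples is pairwise conflicting. An occurrence conflicts with its own clause tuple and with no other member of $K$. Occurrences in different clauses conflict exactly when they are opposite literals. The tuple $e$ conflicts with nothing. Hence some repair avoids $K$ exactly when the formula is satisfiable.

Give the example $(1,1)$ to the tuples of $K$, the example $(1,0)$ to $e$, and $(0,0)$ to all others. The optimal model is $1/2$ on repairs that meet $K$ and $0$ on repairs that avoid it. Repairs of the first kind always exist. So a certain model exists exactly when the formula is unsatisfiable. ∎

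### B.3 Hardness in Theorems 5.1 and 6.1

If $\Delta$ is not a chain, some stage has at least two triggers. Encoding I with $m=2$ turns the edges of any simple bipartite graph $G$ into a table whose repairs are the maximal matchings of $G$. Extra disjoint edges give tuples that belong to every repair.

Deciding whether every maximal matching of a bipartite graph has at least $q$ edges is coNP-complete [14]. We may assume $1\le q\le\nu$, where $\nu$ is the maximum matching size. Give every edge of $G$ the example $(1,1)$, and let $m$ be the number of these edges in a repair.

**SVM.** Add $q-1$ tuples that have no conflicts, each with the example $(1,-1)$. With $c=1$, the subdifferential of the loss at $w=1$ is $[q-m,\ q]$. So $w=1$ is optimal exactly when $m\ge q$. It is the unique optimum on a maximum matching. Hence a certain model exists exactly when every maximal matching has at least $q$ edges. This completes Theorem 5.1. ∎

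**Approximate certainty.** Instead, add one tuple that has no conflicts, with the example $(1,0)$. Put $s=m+1$. The squared loss exceeds its minimum by $s(w-1+1/s)^2$. For $\eta\geq0$, this excess is at most $\eta^2$ on the interval with center $1-1/s$ and radius $\eta/\sqrt s$.

The intervals for $s\le s'$ intersect exactly when $\eta\ge s^{-1/2}-s'^{-1/2}$. Finitely many intervals have a common point exactly when they intersect pairwise. Let $m_0$ be the least size of a maximal matching. Then an $\eta^2$-certain model exists exactly when

$$\eta\ge(m_0+1)^{-1/2}-(\nu+1)^{-1/2}.$$

Choose a rational $\eta$ with

$$(q+1)^{-1/2}\le\eta+(\nu+1)^{-1/2}<q^{-1/2}.$$

The gap is inverse polynomial, so such an $\eta$ can be computed in polynomial time. For $\varepsilon=\eta^2$, an $\varepsilon$-certain model exists exactly when $m_0\ge q$. This proves Theorem 6.1. ∎
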